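# Two, Four, or Infinitely Many: How the Antenna Array Determines the Tightness of Semidefinite Relaxation in Downlink Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—The semidefinite relaxation of downlink beamforming is known to be tight when at most two soft-shaping constraints accompany the users' quality-of-service constraints. This count treats the data as arbitrary matrices, whereas physical covariances are built from the steering vectors of an array. We determine the true count for every set of steering vectors, assuming that all constraint matrices lie in the real span of their outer products. The relaxation is tight for all instances with $k$ soft-shaping constraints and $s$ indefinite individual constraints per user if and only if $k+s\le\kappa$, and $\kappa$ is always 2, 4, or $\infty$. For isotropic elements serving an open far-field sector, $\kappa=\infty$ for uniform linear arrays, $\kappa=4$ for all other centrally symmetric arrays, and $\kappa=2$ for the rest. At the first failure with $s=0$, enlarging the power and interference budgets by the factor $4/3$ (if $\kappa=2$) or $6/5$ (if $\kappa=4$) always suffices. These factors are optimal for every such far-field array. Whenever $\kappa$ is finite, the problem with unrestricted numbers of users and constraints is NP-hard for that fixed array.**

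***Index Terms*—Array manifold, downlink beamforming, rank reduction, semidefinite program (SDP) relaxation, shaping constraints, spectral factorization.**

## I. Introduction

Minimizing transmit power under signal-to-interference-plus-noise ratio (SINR) constraints is a nonconvex problem whose SDP relaxation is tight [1]. Tightness survives an indefinite shaping constraint on each beamformer [2]. Huang and Palomar [3] proved that it also survives two such constraints per user, or two soft-shaping constraints that limit the interference caused to other systems.

Later work identified further solvable classes [4] and refined the count by taking inactive constraints into account [5]. Other work accommodates more constraints by changing the transmission scheme [6], [7]. None of these counts uses the geometry of the antennas. Yet geometry matters: for a uniform linear array (ULA) in the far field, spectral factorization gives tightness with any number of constraints [8]. The simulations in [3] use such an array.

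We therefore ask what the number "two" should be for a given array. One might expect it to grow gradually as an array becomes more regular. We show that it takes only three values. In particular, an array that always tolerates three soft-shaping constraints tolerates four, and an array that always tolerates five tolerates any number.

The paper makes three contributions: i) this trichotomy, for an arbitrary finite or infinite set of steering vectors; ii) an explicit classification of far-field arrays, which doubles the count of [3] for rectangular panels and even circular arrays; and iii) the worst-case loss and the complexity beyond the threshold.

Several ingredients are known. The dimension count is that of [3] and [9]. Troeng [10] used the fact that, for real data, one complex vector replaces a real matrix of rank two. The real form of centrally symmetric arrays is classical [11]. Blekherman, Sinn, Smith, and Velasco [12] bound lengths of sums of squares by projecting from points, and their results identify the irreducible totally real varieties on which two squares suffice. Belk and Connelly [13] settled the corresponding question for graphs. Our two structural lemmas also draw on the role of cross ratios in matroid theory [14], on decompositions into uniform matroids [15], and on Castelnuovo's lemma for rational normal curves. We prove both lemmas directly. To our knowledge, the trichotomy and the resulting classification of arrays have not appeared in the literature.

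Section II sets up the problem. Section III defines the number $\kappa$, and Section IV shows that it governs the relaxation. Section V gives examples, and Section VI concludes.

*Notation:* We write $j=\sqrt{-1}$ and $A\bullet B=\operatorname{tr}(AB)$. The symbols $(\cdot)^T$, $(\cdot)^H$, and $\overline{(\cdot)}$ denote transpose, conjugate transpose, and conjugate. The relation $A\succeq0$ ($A\succ0$) means that $A$ is positive semidefinite (definite).

## II. Motivation and Contribution: Beamforming With a Given Array

### A. Array Model

An *array manifold* is any set $\mathcal A\subseteq\mathbb C^K$ that spans $\mathbb C^K$. Its members are called steering vectors. No smoothness is assumed, so $\mathcal A$ may be a table of measured responses. Put

$$\mathcal S=\operatorname{span}_{\mathbb R}\{aa^H:a\in\mathcal A\}.$$

Let $\mathcal C\subseteq\mathcal S$ be the convex cone generated by the matrices $aa^H$. It consists of the covariances of channels with finitely many uncorrelated paths. Its interior in $\mathcal S$ is nonempty and contains only positive definite matrices.

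### B. The Beamforming Problem and Its Relaxation

Consider $L$ users served by one or more base stations, each equipped with the array $\mathcal A$. Following [3], an *instance of type $(k,s)$* is

$$
\text{(OBP)}\quad\begin{cases}
\text{minimize}&\sum_{l=1}^L\|w_l\|^2\\
\text{subject to}&w_m^HR_{mm}w_m-\rho_m\sum_{l\ne m}w_l^HR_{ml}w_l\ge\rho_m\sigma_m^2,\quad m=1,\dots,L\\
&\sum_{l=1}^Lw_l^HS_{il}w_l\le\tau_i,\quad i=1,\dots,k\\
&w_l^HB_{il}w_l\ \trianglerighteq_{il}\ 0,\quad i=1,\dots,s,\quad l=1,\dots,L\\
&w_l^HN_lw_l=0,\quad l=1,\dots,L.
\end{cases}
$$

Here $L$ is arbitrary, $\rho_m,\sigma_m>0$, and $\trianglerighteq_{il}\in\{\ge,=\}$. All matrices belong to $\mathcal S$, and $R_{ml},S_{il},N_l\succeq0$.

The four rows are the SINR, soft-shaping, individual shaping, and null constraints. Any number of semidefinite individual constraints can be absorbed into $N_l$, so these are not counted.

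The relaxation (SDR) replaces $w_lw_l^H$ by $X_l\succeq0$. If it is feasible, it attains its optimal value $v$. We call it *tight* if it is infeasible or has an optimal solution whose blocks all have rank one. The SINR constraints force every block to be nonzero.

### C. Summary of Results

The solvable classes of [3] have types $(2,0)$ and $(0,2)$. For every $\mathcal A$, we show that the types that are always tight are exactly those with $k+s\le\kappa$. For far-field arrays of isotropic elements, the outcome is as follows.

| Geometry | $\kappa$ | Worst-case loss at type $(\kappa+1,0)$ | Unrestricted problem |
|---|---|---|---|
| Not centrally symmetric | 2 | $4/3$ (1.25 dB) | NP-hard |
| Centrally symmetric, not a ULA | 4 | $6/5$ (0.79 dB) | NP-hard |
| ULA | $\infty$ | no failure | equivalent to (SDR) |

## III. Spectral Factorization on an Array Manifold

### A. Two Obstructions

We call $\mathcal A$ *real* if there is an invertible $T$ such that $T^HST$ is real for all $S\in\mathcal S$. Equivalently, every $T^Ha$ with $a\in\mathcal A$ is a complex multiple of a real vector.

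We call $\mathcal A$ *factorable* if for every $X\succeq0$ there is a vector $w$ with $|a^Hw|^2=a^HXa$ for all $a\in\mathcal A$. Then $w^HSw=S\bullet X$ for all $S\in\mathcal S$.

Let $U$ be a nonzero subspace of beamformers with basis matrix $V$. Write $\mathcal A|_U=\{V^Ha:a\in\mathcal A\}$ and $S|_U=V^HSV$, and let $\mathcal S|_U$ be the space of all $S|_U$ with $S\in\mathcal S$. We call $U$

- an *obstruction of order 4* if $\dim U=2$ and $\dim\mathcal S|_U=4$;
- an *obstruction of order 6* if $\dim U=3$, $\mathcal A|_U$ is real, and $\dim\mathcal S|_U=6$.

For a suitable $V$, the space $\mathcal S|_U$ then consists of all $2\times2$ Hermitian matrices or all $3\times3$ real symmetric matrices, respectively. A beamformer $w=Vy$ satisfies

$$w^HSw=S|_U\bullet Y(w),\qquad Y(w)=\begin{cases}yy^H&\text{for order 4,}\\ \operatorname{Re}(yy^H)&\text{for order 6.}\end{cases}\tag{1}$$

The matrices $Y(w)$ are exactly the singular positive semidefinite members of $\mathcal S|_U$. Hence the restriction of $\mathcal A$ to an obstruction is not factorable.

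A *null subspace* is the orthogonal complement of a subset of $\mathcal A$, possibly empty. It is enough to look for obstructions among these subspaces.

*Lemma 3.1:* If no null subspace is an obstruction of order 4, then $\mathcal A$ is real.

*Proof:* See Appendix A. ■

*Lemma 3.2:* If $\mathcal A$ is real and no null subspace is an obstruction of order 6, then $\mathcal A$ is factorable. Moreover, either $\dim\mathcal S\le2K-1$ or $\mathcal A$ lies in the union of two proper subspaces.

*Proof:* See Appendix B. ■

### B. The Tightness Number

The objective matrix $I$ need not belong to $\mathcal S$, so a factorization may change the transmit power. To account for this, call a nonzero subspace $U$ *principal* if

$$U=\ker(I-G)\quad\text{for some }G\in\mathcal S\text{ with }I-G\succeq0.\tag{2}$$

On such a subspace, $I|_U=G|_U$ does belong to $\mathcal S|_U$. Define

$$\kappa=\begin{cases}2&\text{if some principal subspace is an obstruction of order 4,}\\4&\text{if none is of order 4, but one is of order 6,}\\\infty&\text{if no principal subspace is an obstruction.}\end{cases}$$

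*Corollary 3.3:* Let $U$ be principal. If $\kappa\ge4$, then $\mathcal A|_U$ is real. If $\kappa=\infty$, then $\mathcal A|_U$ is factorable.

*Proof:* A nonzero null subspace of $\mathcal A|_U$ is cut out of $U$ by finitely many steering vectors $a_i$. Replacing $G$ by $G-\sum_i a_ia_i^H$ shows that it is principal. Now apply Lemmas 3.1 and 3.2 to $\mathcal A|_U$. ■

*Corollary 3.4:* Suppose that $I\in\mathcal S$. Then $\kappa\ge4$ if and only if $\mathcal A$ is real, and $\kappa=\infty$ if and only if $\mathcal A$ is factorable.

*Proof:* The whole space is principal, so Corollary 3.3 gives both "only if" statements. Conversely, every principal $U$ is the kernel of some $Z\succeq0$ in $\mathcal S$.

If $\mathcal A$ is real, this kernel has a real basis in the coordinates that make $\mathcal S$ real. Thus $\mathcal A|_U$ is real, which excludes order 4.

If $\mathcal A$ is factorable and $X\succeq0$ has range in $U$, its factor satisfies $w^HZw=Z\bullet X=0$, so $w\in U$. Thus $\mathcal A|_U$ is factorable, which excludes both orders. ■

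## IV. Tightness of the Separable SDP Relaxation

### A. The Trichotomy

*Theorem 4.1:* For every array manifold and all integers $k,s\ge0$, (SDR) is tight for all instances of type $(k,s)$ if and only if

$$k+s\le\kappa.$$

If $k+s>\kappa$, tightness fails already for one user, with channel and soft-shaping covariances in $\mathcal C$.

*Proof:* See Appendixes C and D. ■

The last statement shows that the threshold does not improve if only physically realizable covariances are admitted.

### B. Far-Field Arrays

Let $\xi_1,\dots,\xi_K\in\mathbb R^D$ be distinct element positions, scaled by the wavenumber. Put

$$a(\theta)=\big(e^{j\xi_1^T\theta},\dots,e^{j\xi_K^T\theta}\big)^T,\qquad\mathcal A=\{a(\theta):\theta\in\Theta\}.\tag{3}$$

Here $\Theta$ is a nonempty open subset of $\mathbb R^D$ or, if $D\ge2$, of the unit sphere.

The array is *centrally symmetric* if some reflection $\xi\mapsto c-\xi$ permutes its positions. It is a ULA if its positions form an arithmetic progression.

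*Theorem 4.2:* The manifold (3) satisfies $I\in\mathcal S$. It has $\kappa=\infty$ if the array is a ULA, $\kappa=4$ if the array is centrally symmetric but not a ULA, and $\kappa=2$ otherwise.

*Proof:* See Appendix E. ■

Thus neither the overall scale of the array nor the width of the sector affects $\kappa$.

For a centrally symmetric array and $k+s\le4$, the proof gives a simple procedure. Change coordinates so that all data are real, and compute an extreme optimal solution of the real SDP. Each block has the form $uu^T+u'u'^T$, and the vectors $u+ju'$ are optimal beamformers in these coordinates.

### C. Beyond the Threshold

Consider an instance with $s=0$ whose relaxation is feasible. Its *loss* is the least $\gamma\ge1$ for which some beamformers satisfy all SINR and null constraints together with

$$\sum_l\|w_l\|^2\le\gamma v,\qquad\sum_lw_l^HS_{il}w_l\le\gamma\tau_i,\quad i=1,\dots,k.$$

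*Theorem 4.3:* Suppose that $\kappa<\infty$. Every instance of type $(\kappa+1,0)$ with feasible relaxation has loss at most

$$\frac{\kappa+2}{\kappa+1}.$$

If $I\in\mathcal S$, this is the supremum of the loss for the given array, and two users suffice to approach it.

*Proof:* See Appendix F. ■

*Theorem 4.4:* Fix an array manifold with $\kappa<\infty$. There are a constant $c>0$ and a finite list of numbers and of matrices in $\mathcal C$ with the following property. For instances with $s=0$, unrestricted $L$ and $k$, and data from this list, it is NP-hard to decide whether (OBP) has a feasible point of power at most $cL$.

*Proof:* See Appendix G. ■

## V. Examples

The following values are exact consequences of the theorems.

*Example 1:* A uniform rectangular panel with at least two rows and two columns has $\kappa=4$. A uniform circular array with $K\ge3$ has $\kappa=4$ for even $K$ and $\kappa=2$ for odd $K$.

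*Example 2:* An eight-element ULA has $\kappa=\infty$. If one interior element fails, $\kappa$ drops to 2. Switching off its mirror image as well raises $\kappa$ to 4.

*Example 3:* In the Fresnel near-field model, a ULA has steering entries $e^{j(\alpha p+\beta p^2)}$, with $(\alpha,\beta)$ in an open set. This is (3) with $\xi_p=(p,p^2)$. For $K\ge3$ these points are not centrally symmetric, so $\kappa=2$.

*Example 4:* Add further vectors to the manifold of a ULA with $K\ge2$, and let $J$ reverse the coordinates. If the enlarged manifold is real, there is an invertible $M$ with $\bar a\propto Ma$ for all its members (Appendix E). All ULA vectors are then eigenvectors of $M^{-1}J$. They lie in no finite union of proper subspaces, so $M\propto J$. Hence $\kappa\ge4$ exactly when each added vector satisfies $\bar a\propto Ja$.

A power constraint on the first antenna adds a coordinate vector that violates this condition, so $\kappa=2$. This quantifies the loss of tightness noted in [16]. The derivative vectors in [3, Example 4] also give $\kappa=2$, since their first entry vanishes and their last does not. If the phase is referred to the array center before differentiating, the condition holds and $\kappa\ge4$.

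## VI. Conclusion

When the constraint matrices are spanned by the outer products of an array's steering vectors, the relaxation tolerates exactly two, four, or arbitrarily many shaping constraints. For far-field arrays of isotropic elements, central symmetry and uniform linear spacing decide which case occurs. They also determine the exact loss at the first failure. We have treated one beam per user. The corresponding classification for schemes with several beams per user, such as [6], is not addressed here.

## Appendix

Restricting $\mathcal A$ to the null subspace $\mathcal B^\perp$ amounts to taking its image in the quotient by $\operatorname{span}\mathcal B$. In Appendixes A and B, $x_p$ denotes a coordinate of $x$ in a basis $e_1,\dots,e_K$ chosen from $\mathcal A$. Retaining only some coordinates is then such a restriction.

If $y_r\ne0$, exchanging $e_r$ for $y$ changes the other coordinates of a vector $z$ to

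$$z'_p=z_p-z_ry_p/y_r.\tag{4}$$

### A. Proof of Lemma 3.1

Retain two coordinates $p,q$. The restricted span contains all real diagonal matrices and has dimension at most three. Therefore the numbers $x_p\bar x_q$, $x\in\mathcal A$, lie on one real line through the origin.

Join $p$ and $q$ by an edge if some $x\in\mathcal A$, called a witness, has $x_px_q\neq0$. The class $g_{pq}$ of $x_p/x_q$ in the group $\mathbb C^*/\mathbb R^*$ does not depend on the witness.

If the product of these classes around every cycle is 1, then $g_{pq}=\omega_p/\omega_q$ for suitable nonzero $\omega_p$. Each vector $(x_p/\omega_p)_p$ is then a multiple of a real vector, as required.

Otherwise, choose a basis and a cycle $1,2,\dots,m$ with product different from 1, so that $m\ge3$ is minimal over all bases. The cycle has no chord, since a chord would give a shorter such cycle. A witness of any of its edges vanishes at all its other vertices. For $m\ge4$ this follows from the absence of chords. For $m=3$, a common witness of all three edges would make the product 1.

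Let $y$ witness $\{1,2\}$, let $x$ witness $\{m,1\}$, and exchange $e_1$ for $y$. By (4), the witnesses of $\{2,3\},\dots,\{m-1,m\}$ keep their coordinates, while

$$x'_2=-x_1y_2/y_1,\qquad x'_m=x_m.$$

Hence $g'_{m2}=g_{m1}g_{12}$, and the closed walk $2,\dots,m,2$ has the same product as the original cycle. For $m\ge4$ this contradicts minimality. For $m=3$ it contradicts $g'_{23}g'_{32}=1$. ■

### B. Proof of Lemma 3.2

We may assume that $\mathcal A\subseteq\mathbb R^K$ consists of nonzero, pairwise nonproportional vectors. The hypothesis says the following:

(H) In every three-dimensional quotient by a span of steering vectors, some nonzero quadratic form vanishes on the image of $\mathcal A$.

Quotients by steering vectors inherit (H). Given a positive semidefinite form $Q$ on $\mathbb R^K$, we must find a real-linear $f:\mathbb R^K\to\mathbb C$ with $|f|^2=Q$ on $\mathcal A$.

We use induction on $K$. For $K\le2$, the form $Q$ is a sum of two squares and $\dim\mathcal S\le2K-1$. Let $K\ge3$.

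*Case 1: $\mathcal A\subseteq W_1\cup W_2$ for nonzero complementary subspaces $W_1,W_2$.* Each part of $\mathcal A$ is the quotient by the other part. Induction defines $f$ on each $W_i$, and we extend it linearly.

*Case 2: Every $K$ vectors of $\mathcal A$ are independent.* Let $\mathcal A'$ be $\mathcal A$ without the chosen basis. Its vectors have no zero coordinate.

For any three coordinates $p,q,r$, the form in (H) vanishes at the three unit vectors, so it has no square terms. Dividing it by $x_px_qx_r$ shows that the functions $1/x_p,1/x_q,1/x_r$ on $\mathcal A'$ are linearly dependent. All the functions $1/x_p$ therefore span a space of dimension at most two. Write

$$1/x_p=\ell_p(t_x),\qquad t_x\in\mathbb R^2,$$

with linear forms $\ell_p$.

If $\mathcal A'$ contains two vectors $x,y$, the $\ell_p$ are pairwise nonproportional, because independence gives $x_py_q\ne x_qy_p$. If $|\mathcal A'|\le1$, we can choose them to be so. Put

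$$\nu(t)=\Big(\prod_{q\ne p}\ell_q(t)\Big)_{p=1}^K.$$

Each $x\in\mathcal A'$ is a multiple of $\nu(t_x)$, and $e_p$ is a multiple of $\nu(t)$ at a nonzero root of $\ell_p$. The latter fact also shows that the entries of $\nu$ are a basis of the binary forms of degree $K-1$.

The binary form $Q(\nu(t))$ is nonnegative of degree $2K-2$. Pairing its roots gives $Q(\nu(t))=|g(t)|^2$ for a complex form $g$ of degree $K-1$. Writing $g=f\circ\nu$ gives $f$. The values of any quadratic form on $\mathcal A$ are determined by a binary form of degree $2K-2$, so $\dim\mathcal S\le2K-1$.

*Case 3: Neither previous case applies.* There is a minimal dependent set of size $d+1$ with $2\le d<K$. Scale it to

$$e_1,\ \dots,\ e_d,\ e_1+\dots+e_d,$$

and let $F$ be its span. Complete $e_1,\dots,e_d$ to a basis from $\mathcal A$, and let $x_F$ denote the component of $x$ in $F$.

For $p<q\le d<r$, the form in (H) on the coordinates $p,q,r$ vanishes at the unit vectors and at $(1,1,0)$. It therefore equals $x_r(\alpha x_p+\beta x_q)$. Consequently, all $2\times2$ minors of the vectors $x_F$ with $x_r\neq0$ vanish, and the *label*

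$$\Lambda_r=\operatorname{span}\{x_F:x\in\mathcal A,\ x_r\ne0\}$$

has dimension at most one. This holds for every completion of the basis.

Join indices $r,r'>d$ if some witness $x\in\mathcal A$ has $x_rx_{r'}\ne0$. We claim that no path joins two indices with different nonzero labels.

Otherwise, choose a completion and such a path $r_0,\dots,r_m$ with $m$ minimal. Its interior labels are zero, so $\Lambda_{r_0}\cap\Lambda_{r_1}=0$. A witness $y$ of the first edge thus has $y_F=0$.

Choose $x,z\in\mathcal A$ with $x_{r_0}$, $x_F$, $z_{r_m}$, and $z_F$ all nonzero. The labels force $x_{r_1}=0$ and $z_{r_0}=0$. By minimality, the witnesses of the later edges also vanish at $r_0$.

Now exchange $e_{r_0}$ for $y$. By (4), all $F$-components are unchanged, as are the coordinates of $z$ and of the later witnesses. But $x'_{r_1}\neq0$. The new labels at $r_1$ and $r_m$ therefore contain the independent vectors $x_F$ and $z_F$. For $m=1$ this contradicts the dimension bound, and for $m>1$ it contradicts minimality. The claim follows.

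Let $O$ be a connected component of the graph, and let $\Lambda\subseteq F$ be a line containing all its labels. Put

$$W_1=\Lambda+\operatorname{span}\{e_r:r\in O\},\qquad W_2=\{x:x_r=0\text{ for all }r\in O\}.$$

These are proper subspaces with $\mathcal A\subseteq W_1\cup W_2$, $W_1+W_2=\mathbb R^K$, and $W_1\cap W_2=\Lambda$.

The span of $\mathcal A\setminus W_1$ lies in $W_2$ and, together with $W_1$, spans $\mathbb R^K$. Since Case 1 does not apply, it contains $\Lambda$, and hence equals $W_2$.

Choose a basis of $W_2$ from $\mathcal A\setminus W_1$. Omit one vector so that the rest span a complement of $\Lambda$ in $W_2$. Projection along this complement fixes $W_1$, maps $W_2$ into $\Lambda$, and does not annihilate the omitted vector. Thus $(\mathcal A\cap W_1)\cup\Lambda$ is, up to scalars, a quotient of $\mathcal A$ by steering vectors. The same holds with $W_1$ and $W_2$ interchanged.

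Induction gives $f_i:W_i\to\mathbb C$ with $|f_i|^2=Q$ on $(\mathcal A\cap W_i)\cup\Lambda$. After multiplying $f_2$ by a constant of modulus one, the two maps agree on $\Lambda$. Together they define $f$.

In Cases 1 and 3, $\mathcal A$ lies in two proper subspaces, which proves the last assertion. ■

### C. Proof of Theorem 4.1: Sufficiency

Let $X^\star$ solve (SDR). We first perturb the problem so that its dual optimum is attained. Fix $R\succ0$ in $\mathcal S$. For $0<\epsilon<1$, define $(\mathrm{SDR}_\epsilon)$ as follows:

- Multiply the SINR right-hand sides by $1-\epsilon$, and replace $\tau_i$ by $\tau_i+\epsilon$.
- Replace $B\bullet X_l\ge0$ by $B\bullet X_l\ge-\epsilon R\bullet X_l$.
- Replace $B\bullet X_l=0$ by the two inequalities $|B\bullet X_l|\le\epsilon R\bullet X_l$.
- Drop the null constraints, and minimize $\sum_l(I+N_l/\epsilon)\bullet X_l$.

All feasible blocks remain nonzero, so at most $s$ individual inequalities are active in each block. The optimum is attained and is at most $v$. The point $(X_l^\star+\delta I)_l$ is strictly feasible for small $\delta>0$.

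By strong duality under Slater's condition, there are dual slack matrices $Z_l\succeq0$ in $I+\mathcal S$ such that every optimal $X_l$ has range in $U_l=\ker Z_l$. Each $U_l$ is principal. Substitute $X_l=V_lY_lV_l^H$, where $V_l$ is a basis matrix of $U_l$. By (2), all data of block $l$, including the objective, now lie in $\mathcal S|_{U_l}$.

If $\kappa=\infty$, Corollary 3.3 replaces each optimal block by a beamformer without changing any constraint value or the objective.

If $\kappa=4$, choose the $V_l$ so that all data are real. Replacing $Y_l$ by its real part changes no value, so we work with real symmetric blocks. If $\kappa=2$, we keep Hermitian blocks.

Take an extreme point $Y$ of the compact optimal set, and let $r_l=\operatorname{rank}Y_l$. The perturbations of block $l$ with range in that of $Y_l$ form a real space of dimension

$$d_l=r_l^2\quad(\kappa=2),\qquad d_l=r_l(r_l+1)/2\quad(\kappa=4).$$

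Those annihilated by the active individual constraints form a subspace of dimension at least $d_l-s$. This subspace contains $Y_l\ne0$, because these constraints are homogeneous.

No nonzero tuple $\Delta$ of such perturbations is annihilated by all active SINR and soft-shaping constraints. Otherwise $Y\pm t\Delta$ would be feasible for small $t$, hence both optimal, contradicting extremality. Therefore

$$\sum_{l=1}^L\max\{1,d_l-s\}\le L+k.\tag{5}$$

If $k+s\le\kappa$, then $d_l\le\kappa+1$ for every $l$. For $\kappa=2$ this gives $r_l=1$. For $\kappa=4$ it gives $r_l\le2$, so $Y_l=\operatorname{Re}(y_ly_l^H)$ for a complex vector $y_l$, which has the same values on real data.

In all cases we obtain beamformers $w_l^\epsilon$ that are optimal for $(\mathrm{SDR}_\epsilon)$. Their total power is at most $v$, and $(w_l^\epsilon)^HN_lw_l^\epsilon\le\epsilon v$. Any limit point as $\epsilon\to0$ is feasible for (OBP) with power at most $v$. ■

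### D. Proof of Theorem 4.1: Necessity

Since vacuous constraints can be added, it suffices to treat $k+s=n-1$, where $n=\kappa+2$. Let $U=\ker(I-G)$ be a principal obstruction of order $n$, with $V$ as in (1).

Choose $R$ in the interior of $\mathcal C$ so that $R|_U$ and $G|_U$ are linearly independent. Choose $Y^0\succ0$ in $\mathcal S|_U$ with $R|_U\bullet Y^0=1$. Put $X^0=VY^0V^H$ and $c=\operatorname{tr}X^0=G\bullet X^0$.

The matrix $(cR-G)|_U$ is a nonzero member of the hyperplane of $\mathcal S|_U$ orthogonal to $Y^0$. It is therefore the sum of the members of some basis of that hyperplane. Lift this basis to $T_1,\dots,T_{n-1}\in\mathcal S$, choosing the last lift so that $\sum_iT_i=cR-G$. Then

$$\operatorname{tr}X=(I-G)\bullet X+c\,R\bullet X-\sum_{i=1}^{n-1}T_i\bullet X.\tag{6}$$

Take one user with SINR constraint $R\bullet X\ge1$. Impose the soft-shaping constraints $(R+\epsilon T_i)\bullet X\le1$ for $i\le k$, and the individual constraints $-T_i\bullet X\ge0$ for $i>k$. For small $\epsilon>0$, the matrices $R+\epsilon T_i$ belong to $\mathcal C$.

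The matrix $X^0$ is feasible, and every feasible $X$ has $T_i\bullet X\le0$ for all $i$. By (6), $v=c$. Moreover, every optimal $X$ has range in $U$ and satisfies $R\bullet X=1$ and $T_i\bullet X=0$ for all $i$.

The restrictions of $R,T_1,\dots,T_{n-1}$ form a basis of $\mathcal S|_U$. An optimal matrix $ww^H$ would therefore have $Y(w)=Y^0$. This is impossible because $Y(w)$ is singular. ■

### E. Proof of Theorem 4.2

A nontrivial finite sum of exponentials $e^{j\xi^T\theta}$ with distinct frequencies $\xi$ has a nowhere dense zero set in $\Theta$. By analyticity, it suffices to show that the sum is not identically zero. On $\mathbb R^D$ this is classical.

On the sphere, choose orthonormal $u,u'$ such that the numbers $\xi^Tu'$ are distinct, and substitute $\theta=u\cos\zeta+u'\sin\zeta$. The sum is entire in $\zeta$. At $\zeta=-jt$, its exponentials have moduli $e^{\xi^Tu'\sinh t}$, so one term dominates as $t\to\infty$.

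It follows that $\mathcal A$ lies in no finite union of proper subspaces. It also follows that $a(\theta)^HXa(\theta)$ vanishes identically exactly when the entries of $X$ sum to zero over each lag $\xi_p-\xi_q$. Thus $\mathcal S$ consists of the Hermitian matrices whose entries depend only on the lag. In particular, $I\in\mathcal S$, and $\dim\mathcal S$ is the number of distinct lags. Corollary 3.4 applies.

*Realness.* Suppose that $\xi\mapsto c-\xi$ permutes the positions, with permutation matrix $J$. Then $b=e^{-jc^T\theta/2}a(\theta)$ satisfies $J\bar b=b$. The fixed vectors of this antilinear involution are the real combinations of a basis of $\mathbb C^K$. Hence $\mathcal A$ is real.

Conversely, suppose that every $T^Ha$ is a multiple of a real vector. With $M=(T^T)^{-1}T^H$, we have $Ma(\theta)=h(\theta)\overline{a(\theta)}$, where $|h(\theta)|=1$. Thus, for every $p$,

$$h(\theta)=\sum_qM_{pq}e^{j(\xi_p+\xi_q)^T\theta}.$$

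Expansions in exponentials are unique. If $c$ is any frequency of $h$, then $c-\xi_p$ is a position for every $p$. The array is therefore centrally symmetric.

*Factorability.* For a ULA, $a^HXa$ is a nonnegative trigonometric polynomial of degree at most $K-1$ in one variable. By the Fejér–Riesz theorem, it is the squared modulus of a polynomial of degree at most $K-1$. Hence $\mathcal A$ is factorable, as in [8].

Conversely, let $\kappa=\infty$. Then $\mathcal A$ is real, and no null subspace is an obstruction because all nonzero null subspaces are principal. Lemma 3.2 shows that there are at most $2K-1$ lags.

Order the positions lexicographically. The positive lags must be exactly $\xi_p-\xi_1$ for $2\le p\le K$. The $K-2$ positive lags $\xi_{p+1}-\xi_2$, $2\le p<K$, are increasing and smaller than $\xi_K-\xi_1$. Hence $\xi_{p+1}-\xi_2=\xi_p-\xi_1$, and the array is a ULA. ■

### F. Proof of Theorem 4.3

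Put $k=\kappa+1$.

*Upper bound.* Take the extreme solution $Y$ of $(\mathrm{SDR}_\epsilon)$ from Appendix C. If every $d_l\le k$, it yields beamformers as before. Otherwise, (5) forces one block, say the first, to have $d_1=k+1$, and all others to have $d_l=1$.

Let $\mathcal E$ be the space of tuples of blocks with ranges in those of $Y$. It has dimension $L+k$, and $Y$ is interior to its positive semidefinite cone. By extremality, all $L+k$ constraints are active, and their left-hand sides are coordinates on $\mathcal E$.

Let $c_0$ be the objective and $c_1,\dots,c_k$ the soft-shaping forms. All are positive at $Y$. Put $t_i=c_i/c_i(Y)-1$. On the affine subspace of $\mathcal E$ where the SINR equalities hold, $(t_0,\dots,t_k)$ ranges over a hyperplane $\sum_i\lambda_it_i=0$.

Choose $i_0$ minimizing $|\lambda_i|$. The hyperplane contains the point

$$t_{i_0}=-1,\qquad t_i=\frac{\lambda_{i_0}\operatorname{sgn}\lambda_i}{\sum_{i'\ne i_0}|\lambda_{i'}|}\le\frac1k\quad(i\ne i_0).$$

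The corresponding tuple $Y'$ has $c_{i_0}(Y')=0$. Since $c_{i_0}$ is a nonzero linear form that is nonnegative on the cone, $Y'$ is not interior to the cone.

Move from $Y$ toward $Y'$ until a block first loses rank. The SINR equalities still hold, so no block vanishes. Hence it is the first block that loses rank. Its rank is now one in the Hermitian case and at most two in the real case.

All blocks now yield beamformers, and each $c_i$ has grown by a factor of at most $1+1/k$. Letting $\epsilon\to0$ as in Appendix C proves the bound.

*Lower bound.* Let $U$ be a principal obstruction of order $k+1$, so that $\dim U=(k+1)/2$. Since $I\in\mathcal S$, it is the kernel of some $Z\succeq0$ in $\mathcal S$.

The space $\mathcal S|_U$ has a basis of rank-one projectors $P_0,\dots,P_k$ with

$$\sum_iP_i=2I,\qquad P_i\bullet P_{i'}=1/k\quad(i\ne i').$$

For $k=3$, take the vertices of a regular tetrahedron on the Bloch sphere. For $k=5$, take the six diagonals of a regular icosahedron.

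We claim that every singular $Y\succeq0$ in $\mathcal S|_U$ with trace one satisfies

$$\max_iP_i\bullet Y\ge2/k.\tag{7}$$

Write $Y=\sum_i\eta_iP_i$. Then $\sum_i\eta_i=1$ and $P_i\bullet Y=(1+(k-1)\eta_i)/k$. If (7) failed, every $\eta_i$ would be less than $1/(k-1)$, and

$$Y=\sum_i\Big(\frac1{k-1}-\eta_i\Big)(I-P_i)\succ0,$$

a contradiction.

Every positive definite member of $\mathcal S|_U$ lifts to a positive definite member of $\mathcal S$: add a large multiple of $Z$ to any lift. Fix $\delta>0$, and let $R$ and $Q_i$ be such lifts of $I$ and $P_i+\delta I$. Put $\beta=2/(k+1)+\delta$.

For $t>0$, take two users with $\rho_m=\sigma_m=1$, $N_l=0$, and

$$R_{11}=R,\quad R_{12}=0,\quad R_{21}=tQ_0,\quad R_{22}=I,$$

$$S_{i1}=Q_i+tZ,\quad S_{i2}=0,\quad\tau_i=\beta\qquad(i=1,\dots,k).$$

The choice $X_1=2VV^H/(k+1)$, with any $X_2\succeq0$ of trace $1+t\beta$, is feasible. Thus $v\le t\beta+C$, where $C$ does not depend on $t$.

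If all these instances have loss at most $\gamma$, their first beamformers satisfy

$$w_1^HRw_1\ge1,\qquad w_1^HQ_0w_1\le\gamma(\beta+C/t),\qquad w_1^H(Q_i+tZ)w_1\le\gamma\beta\quad(i\ge1).$$

These vectors are bounded. As $t\to\infty$, they have a limit point $w\in U$ with $\operatorname{tr}Y(w)\ge1$ and $P_i\bullet Y(w)\le\gamma\beta$ for all $i$. By (7), $\gamma\beta\ge2/k$. Letting $\delta\to0$ gives $\gamma\ge(k+1)/k$. ■

### G. Proof of Theorem 4.4

Use the data of Appendix D, and let $T'_1,\dots,T'_{n-2}$ be the list $T_1,\dots,T_{n-3},T_{n-2}+T_{n-1}$. The equations $R|_U\bullet Y=1$ and $T'_i|_U\bullet Y=0$ define a line through $Y^0$ in $\mathcal S|_U$.

Since $R\succ0$ and $Y^0\succ0$, this line contains exactly two singular positive semidefinite matrices, $Y^+$ and $Y^-$. They are linearly independent, so some $E\in\mathcal S$ satisfies $E|_U\bullet Y^\pm=\pm1$. Fix $\epsilon>0$ so that all $R+\epsilon T'_i$ and $R\pm\epsilon E$ belong to $\mathcal C$.

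Take a 3-SAT formula with $L$ variables and three distinct variables in each clause. Introduce one user per variable, with no interference between users, and impose

$$w_l^HRw_l\ge1,\qquad w_l^H(R+\epsilon T'_i)w_l\le1,\quad i=1,\dots,n-2.$$

The latter are soft-shaping constraints with zero matrices for the other users. By (6), these constraints hold with total power at most $cL$ exactly when $w_l\in U$ and $Y(w_l)\in\{Y^+,Y^-\}$ for every $l$. Interpret $Y^+$ as true.

For each clause, put $\eta_l=1$ if variable $l$ occurs positively and $\eta_l=-1$ if it occurs negated. Add the soft-shaping constraint

$$\sum_{l\text{ in the clause}}w_l^H(R-\epsilon\eta_lE)w_l\le3+\epsilon.$$

A true literal contributes $1-\epsilon$ and a false literal contributes $1+\epsilon$. The constraint therefore holds exactly when the clause is satisfied.

Hence power at most $cL$ is achievable if and only if the formula is satisfiable. All data come from a finite list that depends only on $\mathcal A$. ■

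## References

[1] M. Bengtsson and B. Ottersten, "Optimal and suboptimal transmit beamforming," in *Handbook of Antennas in Wireless Communications*, CRC Press, 2001, ch. 18.

[2] D. Hammarwall, M. Bengtsson, and B. Ottersten, "On downlink beamforming with indefinite shaping constraints," *IEEE Trans. Signal Process.*, vol. 54, pp. 3566–3580, 2006.

[3] Y. Huang and D. P. Palomar, "Rank-constrained separable semidefinite programming with applications to optimal beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 2, 2010.

[4] Y. Huang and D. P. Palomar, "A dual perspective on separable semidefinite programming with applications to optimal downlink beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

[5] M. Kojima, S. Kim, and N. Arima, "Separable QCQPs and their exact SDP relaxations," arXiv:2604.02968, 2026.

[6] K. L. Law, X. Wen, M. T. Vu, and M. Pesavento, "General rank multiuser downlink beamforming with shaping constraints using real-valued OSTBC," arXiv:1502.04488, 2015.

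[7] F. Wang, C. Xu, Y. Huang, X. Wang, and X. Gao, "REEL-BF design: Achieving the SDP bound for downlink beamforming with arbitrary shaping constraints," arXiv:1602.08662, 2016.

[8] E. Karipidis, N. Sidiropoulos, and Z.-Q. Luo, "Far-field multicast beamforming for uniform linear antenna arrays," *IEEE Trans. Signal Process.*, vol. 55, pp. 4916–4927, 2007.

[9] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, pp. 339–358, 1998.

[10] O. Troeng, "Five-full-block structured singular values of real matrices equal their upper bounds," arXiv:2007.05222, 2020.

[11] A. Lee, "Centrohermitian and skew-centrohermitian matrices," *Linear Algebra Appl.*, vol. 29, 1980.

[12] G. Blekherman, R. Sinn, G. G. Smith, and M. Velasco, "Sums of squares and quadratic persistence on real projective varieties," arXiv:1902.02754, 2019.

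[13] M. Belk and R. Connelly, "Realizability of graphs," *Discrete Comput. Geom.*, vol. 37, 2007.

[14] M. Baker and O. Lorscheid, "Foundations of matroids, Part 1: Matroids without large uniform minors," preprint, 2020.

[15] B. Chaourar and J. Oxley, "On series-parallel extensions of uniform matroids," *European J. Combin.*, vol. 24, 2003.

[16] D. Christopoulos, S. Chatzinotas, and B. Ottersten, "Weighted fair multicast multigroup beamforming under per-antenna power constraints," arXiv:1406.7557, 2014.
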